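# Exact Recovery of Separable Covariances and Tensor Envelopes From Finitely Many Images

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tensor envelope regression rests on a separable predictor covariance, and its estimators are known to converge at the $\sqrt n$ rate. We show that, for images observed at unlimited resolution, the covariance can be recovered with no error at all. Suppose an $m$-way image is a mode-wise linear transform, with positive definite mode covariances, of an infinite array of independent standardized variables having uniformly bounded moments of some order above two. Its covariance then equals, almost surely, a fixed function of **one** image when $m\ge3$, and of **two** independent images when $m=2$. No normality, sparsity, stationarity, smoothness, or condition number bound is needed. These sample sizes are sharp, and no finite sample suffices when $m=1$. For $m\ge2$, trace-class covariances, and a moment condition on the response, a finite-dimensional tensor envelope can consequently be recovered exactly, provided its material and immaterial parts share no eigenvalue. The failure probability can be made to decay at any prescribed subexponential rate.

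**KEYWORDS:** Dimension reduction; Fixed-domain asymptotics; Kronecker covariance; Multidimensional array; Partial least squares; Tensor envelope

## 1. Introduction

An imaging study has few subjects and a great many measurements on each. Resolution is often easier to increase than enrollment, so it matters which parts of a regression can be learned from resolution alone.

Zhang and Li (2017) gave tensor partial least squares (PLS) a population target, the *tensor envelope*. It is built from reducing subspaces of the factors of a separable covariance $\Sigma_m\otimes\cdots\otimes\Sigma_1$. They showed, for fixed image size and without normality, that the envelope is estimable at the $\sqrt n$ rate. This is also the rate for a vector predictor (Cook, Helland, and Su 2013). Their theory therefore leaves open what the tensor structure contributes when the images are large and the sample is small.

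In this article, we answer that question in the limit of unlimited resolution, for images generated from independent components with $2+\delta$ moments. There are three findings.

First, the covariance can be recovered exactly from finitely many images. The smallest sample size that achieves this is as follows.

| Predictor | Images needed |
|---|---|
| Curve, $m=1$ | no finite number |
| Surface, $m=2$ | 2 |
| Volume or higher order, $m\ge3$ | 1 |

Second, the failure with one surface is severe. A basic covariance parameter cannot be estimated within any fixed factor, even though distinct separable Gaussian laws are mutually singular.

Third, when $m\ge2$, a finite-dimensional envelope that does not split an eigenspace can be recovered exactly, with probability tending rapidly to one under a moment condition. Regression on the estimated envelope is then identical to regression on the true one.

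Our work relates to three lines of research. First, for random surfaces, separable covariances are estimated by partial traces, with $\sqrt n$ asymptotics (Aston, Pigoli, and Tavakoli 2017). Second, Ying (1993) and Loh (2005) showed that certain parametric product covariances are consistently estimable from one Gaussian field on a bounded domain. We treat the nonparametric and non-Gaussian problem. Finally, and closest to our work, Franks et al. (2021) and He and Cheng (2026) bounded the error of the tensor normal maximum likelihood estimator without condition number assumptions. For Gaussian data with $m\ge3$, exact covariance recovery can be deduced from the bounds of He and Cheng. Section 4 explains what is new beyond that case.

We write $T_{(k)}$ for the mode-$k$ matricization, $\times_k$ for the mode-$k$ product, and $[\![T;G_1,\dots,G_m]\!]=T\times_1G_1\cdots\times_mG_m$. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator, trace, and maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$. The leading $d\times d$ block of a matrix $\Sigma$ is $\Sigma^{(d)}$. The *trimmed norm*
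$$r_q(W)=\min_{\operatorname{rank}(D)\le q}\|W-D\|$$
is the Frobenius norm after the $q$ largest singular values are removed.

Section 2 gives the model and two recovery algorithms. Section 3 states the results. Section 4 compares them with existing solutions, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Model and Recovery Algorithms

### 2.1 Images at Unlimited Resolution

An image is a random array $X$ indexed by $\mathbb N^m$. Its indices may enumerate a dense set of locations along each axis, or the elements of a Fourier or wavelet basis. We assume
$$X(i_1,\dots,i_m)=\big\langle Z+M,\ a_1(i_1)\otimes\cdots\otimes a_m(i_m)\big\rangle,\tag{1}$$
where the series in $Z$ converges in mean square and the following conditions hold.

**(C1)** For each $k$, the nonrandom vectors $a_k(1),a_k(2),\ldots\in\ell^2$ are linearly independent.

**(C2)** The entries of $Z$ are independent, with mean 0 and variance 1. Their absolute moments of order $2+\delta$ are at most $K$, for some $\delta\in(0,1]$ and $K<\infty$.

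**(C3)** $M$ is a random array with $\|M\|<\infty$ almost surely. It may depend on $Z$ in any way.

The vectors $a_k(i)$, the constants $\delta,K$, and all distributions are unknown. Entries of $Z$ may be discrete and need not be identically distributed. Different images use independent copies of $(Z,M)$.

Put $\Sigma_k(i,j)=\langle a_k(i),a_k(j)\rangle$ and
$$\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1=\tau^2\,\Psi_m\otimes\cdots\otimes\Psi_1,\qquad \Psi_k=\Sigma_k/\Sigma_k(1,1).$$
Condition (C1) says that every $\Sigma_k^{(d)}$ is positive definite. When $M=0$, the covariance of $X$ is $\Sigma$, and every centered Gaussian array with such a covariance is covered.

The term $M$ is included with regression in mind. It allows finitely many principal component scores, such as those in an envelope, to have an arbitrary joint law. One example is a mixture over disease groups.

Some assumption beyond separability is necessary. The outer product of independent Gaussian sequences has a separable covariance. Changing the variance of one score in one factor gives an equivalent law, so no finite sample determines that covariance.

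### 2.2 One Image of Order Three or Higher

By polarization, $\Psi_1$ is determined by the values $x^{\mathsf T}\Psi_1x$ for nonzero, finitely supported integer vectors $x$. Both algorithms estimate such a value. The other factors are obtained by permuting the modes.

**Algorithm 1** (Balance and trim). Inputs: one image, $x$, a size $d$, and $\alpha\in(0,1/2)$.

1. Form the cube $X^{(d)}=\{X(i_1,i_2,i_3,1,\dots,1):i_1,i_2,i_3\le d\}$.
2. Find positive definite $\widehat\Sigma_1,\widehat\Sigma_2,\widehat\Sigma_3$ such that $T'=[\![X^{(d)};\widehat\Sigma_1^{-1/2},\widehat\Sigma_2^{-1/2},\widehat\Sigma_3^{-1/2}]\!]$ satisfies
$$\big\|d^{-2}T'_{(k)}T_{(k)}'^{\,\mathsf T}-I_d\big\|_*\le\alpha^{16}d,\qquad k=1,2,3.\tag{2}$$
3. Let $X_x$ be the leading $d\times d$ block of $\sum_ix_iX(i,\cdot,\cdot,1,\dots,1)$. Compute $\omega(x)=r_q(\widehat\Sigma_2^{-1/2}X_x\widehat\Sigma_3^{-1/2})$ with $q=\lfloor2\alpha d\rfloor$.
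4. Return $\omega(x)^2/\omega(e_1)^2$.

With zero on its right side, (2) is the system of tensor normal likelihood equations (Manceur and Dutilleul 2013). An approximate solution may be badly wrong in a few directions. We show that it is nearly right in all the others, and the trimming in Step 3 removes the exceptions.

### 2.3 Two Images of Order Two

For surfaces we use a different idea. The first image supplies column contrasts that are nearly uncorrelated under the unknown $\Sigma_2$. Applying them to the second image produces an unlimited supply of nearly independent vectors.

**Algorithm 2** (Null vector contrasts). Inputs: images $X_1,X_2$, the vector $x$, and an integer $J$.

1. For $j\le J$, set $d_j=2^{j!}$. Choose a nonzero null vector $v_j$ of the leading $d_j\times(d_j+1)$ block of $X_1$, and pad it with zeros.
2. Return the median over $j\le J$ of $\big(x^{\mathsf T}X_2v_j/e_1^{\mathsf T}X_2v_j\big)^2$.

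The contrasts have unknown variances, which the ratio cancels. Estimating shape from directions alone follows Tyler (1987).

In both algorithms, an undefined quantity is set to zero. All choices are made by a fixed semialgebraic rule, which exists because the constraints are semialgebraic. The outputs are therefore Borel functions of finitely many entries.

## 3. Exact Recovery

### 3.1 The Covariance

**Theorem 3.1.** *Assume (C1)–(C3), and fix a nonzero finitely supported $x$.*

*(a) If $m\ge3$, the output of Algorithm 1 with $d=2^{j^2}$ and $\alpha=2^{-j}$ converges almost surely to $x^{\mathsf T}\Psi_1x$ as $j\to\infty$.*

*(b) If $m=2$, the output of Algorithm 2 converges almost surely to $x^{\mathsf T}\Psi_1x$ as $J\to\infty$.*

*(c) There are Borel maps $\Phi_m$, depending only on $m$, such that under every distribution satisfying (C1)–(C3), almost surely,*
$$\Phi_2(X_1,X_2)=\Sigma\quad(m=2),\qquad \Phi_m(X_1)=\Sigma\quad(m\ge3).$$

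The next theorem shows that these sample sizes cannot be reduced.

**Theorem 3.2.** *Take $M=0$.*

*(a) If $m=1$, no estimator based on finitely many images equals $\Sigma$ almost surely for all Gaussian models.*

*(b) Let $m=2$, and fix any law of $Z$ satisfying (C2) with atomless entries. Put $\theta=\det\Psi_1^{(2)}$. For every Borel estimator $\widehat\theta$ based on one image, every $\lambda>1$, and every $\varepsilon>0$, there is a model (1) with trace-class $\Sigma_1,\Sigma_2$ in which*
$$P(\theta/\lambda\le\widehat\theta\le\lambda\theta)\le\varepsilon.$$

*(c) Nevertheless, for $m=2$ and Gaussian $Z$, distinct values of $\Sigma$ give mutually singular laws for one image.*

Thus one Gaussian surface decides without error between any two proposed separable covariances, but cannot estimate an unknown one. The distinction between pairwise singularity and the existence of an exact estimator is known in measure theory (Mauldin, Preiss, and von Weizsäcker 1983). Here it arises in a standard statistical model.

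### 3.2 The Tensor Envelope

Suppose now that each $\Sigma_k$ has finite trace, so that $X\in\ell^2(\mathbb N^m)$. Let $(X_i,Y_i)$, $i\le n$, be iid and centered, with $Y\in\mathbb R^r$ and
$$v=E(\|X\|^2\|Y\|^2)<\infty.$$
Write $\mathcal C=E(X\otimes Y)$. The mode-$k$ envelope $\mathcal E_k$ is the smallest closed $\Sigma_k$-invariant subspace containing the mode-$k$ fibers of $\mathcal C$.

If $\operatorname{cov}(X)=\Sigma$ and $Y$ follows a linear model with coefficient tensor $B$, this is the envelope of Zhang and Li (2017). Here $B$ is taken orthogonal to the null space of $\Sigma$. The definition through $\mathcal C$ also covers binary and other responses.

Call the envelope *separated* if each $\mathcal E_k$ is a finite sum of complete eigenspaces of $\Sigma_k$. In the usual parameterization
$$\Sigma_k=\Gamma_k\Omega_k\Gamma_k^{\mathsf T}+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^{\mathsf T},\qquad \operatorname{span}(\Gamma_k)=\mathcal E_k,$$
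this says that $\Omega_k$ is finite-dimensional and shares no eigenvalue with $\Omega_{0k}$. Every finite-dimensional envelope is separated when the positive eigenvalues are simple.

**Algorithm 3** (Envelope recovery). Input: a group size $\ell\le n$.

1. Recover $\Psi_1,\dots,\Psi_m$ by Theorem 3.1.
2. Form $\lfloor n/\ell\rfloor$ disjoint groups of size $\ell$. Let $\widehat{\mathcal C}_g$ be the average of $X_i\otimes Y_i$ in group $g$.
3. For each eigenspace $F$ of $\Psi_k$ with positive eigenvalue, retain $F$ if $\|\widehat{\mathcal C}_g\times_kP_F\|>\ell^{-1/4}$ in more than half of the groups. Here $P_F$ is the projection onto $F$.
4. Let $\widehat{\mathcal E}_k$ be the sum of the retained eigenspaces. Obtain $\widehat B$ by least squares on the projection of $X$ onto $\widehat{\mathcal E}_m\otimes\cdots\otimes\widehat{\mathcal E}_1$.

Step 3 is the median-of-means device; see Minsker (2015).

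**Theorem 3.3.** *Let $m\ge2$ and $n\ge2$. Assume (C1)–(C3), finite traces, $v<\infty$, and a separated envelope. Let $\gamma$ be the smallest nonzero value of $\|\mathcal C\times_kP_F\|$ over modes and eigenspaces, with $\gamma=\infty$ if $\mathcal C=0$. If $\ell>\max\{900v^2,(2/\gamma)^4\}$, then*
$$P\big(\widehat{\mathcal E}_k=\mathcal E_k\text{ for all }k\big)\ \ge\ 1-e^{-\lfloor n/\ell\rfloor}.$$
*On this event, $\widehat B$ is the least-squares estimator that uses the true envelope. For every positive sequence $b_n=o(n)$, group sizes depending only on $(b_n)$ give failure probability at most $e^{-b_n}$ for all large $n$, in every such model.*

For example, consider the linear model with $\operatorname{cov}(X)=\Sigma$ and errors independent of $X$ with covariance $\Sigma_\epsilon$. If $\ell\to\infty$ and $n/\ell\to\infty$, then $\sqrt n\,\operatorname{vec}(\widehat B-B)$ has the normal limit of ordinary least squares on the true envelope. Its covariance is
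$$\Sigma_\epsilon\otimes\Gamma_m\Omega_m^{-1}\Gamma_m^{\mathsf T}\otimes\cdots\otimes\Gamma_1\Omega_1^{-1}\Gamma_1^{\mathsf T},$$
with no term for estimating the envelope.

For the converse, a *Gaussian regression* means a linear model with Gaussian $Z$, $M=0$, finite traces, and independent nonsingular normal errors.

**Proposition 3.1.** *(a) Consider a Gaussian regression with a nonzero finite-dimensional envelope. Suppose that $m=1$, or that the envelope is not separated. Then the model lies on a curve of Gaussian regressions with the same eigenvalues and envelope dimensions, along which exact recovery fails. Specifically, any sequence of estimators has probability zero of equaling the envelope, for every $n$, at all but countably many points of the curve.*

*(b) Suppose an estimator equals the envelope with probability tending to one in every Gaussian regression with simple positive eigenvalues and a finite-dimensional envelope. Then $n^{-1}\log P(\text{failure})\to0$ in each of these models.*

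### 3.3 Finite Resolution and Measurement Error

Exactness is a limit of finite-resolution statements. For $m\ge3$ the convergence is polynomial and uniform over all covariances.

**Theorem 3.4.** *Let $m\ge3$, assume (C1)–(C3), and fix a nonzero finitely supported $x$. There are $c,C>0$, depending only on $\delta$ and $K$, with the following property. If $d^{-c}\le\alpha\le1/C$, there is an event of probability at least $1-C\alpha^c$ on which, provided $\|M\|\le\sqrt d$, the system (2) has a solution and every solution satisfies*
$$\left|\frac{\omega(x)^2/\omega(e_1)^2}{x^{\mathsf T}\Psi_1x}-1\right|\le C\alpha^c.$$

Consistency at a fixed sample size also survives measurement error.

**Proposition 3.2.** *Assume (C1) and (C2), that $M=0$, and that the entries of $Z$ have densities. Use two images if $m=2$ and one if $m\ge3$. At stage $N$, suppose the entries with all indices at most $N$ are observed with error. Suppose that, almost surely for all large $N$, these errors are bounded by a known sequence $\eta_N\to0$. Then every entry of every $\Psi_k$ has a strongly consistent estimator as $N\to\infty$.*

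For instance, let $X$ hold the Haar coefficients of a field on $[0,1]^m$. Suppose its averages over $2^{Nm}$ dyadic voxels are observed with independent centered noise of bounded variance. Each coefficient error has variance $O(2^{-Nm})$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\eta_N=1/N$ is admissible.

## 4. Comparison

### 4.1 Partial Trace Estimation

Equation (1) of Zhang and Li (2017) estimates $\Sigma_k$ by a multiple of $\sum_iX_{i(k)}X_{i(k)}^{\mathsf T}$. For Gaussian images with finite traces, a diagonal entry of this matrix has squared coefficient of variation
$$\frac2n\prod_{j\ne k}\frac{\operatorname{tr}(\Sigma_j^2)}{(\operatorname{tr}\Sigma_j)^2}.$$
This is positive even at unlimited resolution, because the sum is dominated by the leading components of the other modes. Theorem 3.1 draws on the infinitely many components of small variance. These are immaterial for predicting $Y$, yet they reveal the eigenspaces from which the material part is built.

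### 4.2 Likelihood Estimation

Drton, Kuriki, and Hoff (2021) and Derksen and Makam (2021) studied how many matrices are needed for the Gaussian likelihood to have a maximizer, or a unique one. Those thresholds concern existence rather than accuracy. Zhou (2014) obtained consistency from one matrix under sparsity and eigenvalue conditions. Theorem 3.2(b) shows that some restriction is unavoidable with one matrix, even for pointwise consistency.

Improving on Franks et al. (2021), He and Cheng (2026) obtained relative operator norm bounds for the largest factors of a Gaussian tensor when $n\prod_kp_k$ exceeds a constant times $m^2\max_kp_k^2$. Here $p_k$ are the side lengths. This covers one large cube, with a better rate than Theorem 3.4. It does not cover non-Gaussian arrays or give a result for two surfaces.

Theorem 3.1 handles both cases. It requires only $2+\delta$ moments and tolerates the arbitrary perturbation $M$. For $m\ge3$, the conclusion holds for every solution of (2), whether or not a likelihood maximizer exists.

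## 5. Discussion

For separable images with independent components, resolution and sample size have different roles. Resolution determines the covariance, and hence a countable list of candidates for a separated envelope. Subjects are needed only to choose from that list and to fit the reduced regression.

The same reasoning applies to any method that requires a known predictor covariance. For fully observed Gaussian images, Theorem 3.1 recovers the entire law of $X$. The conditional randomization test of Candès et al. (2018) then gives a valid finite-sample test of whether a region is associated with the response given the rest of the image. An unknown mean image is no obstacle to covariance recovery, since $(X_1-X_2)/\sqrt2$ again satisfies (1).

The results concern what the data determine, and the algorithms are not tuned for practice. We have not optimized the exponent in Theorem 3.4, and the sizes in Algorithm 2 grow far too quickly for direct use. We also do not prove that the usual alternating likelihood iteration reaches the tolerance (2). Optimal rates with noisy voxels and non-Gaussian components remain open.

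## Appendix: Proofs

Constants $c,C>0$ may change from line to line and, unless noted, depend only on $\delta$ and $K$. Inequalities for finitely many independent variables are applied to countably many by mean-square approximation.

### A.1 Preliminaries

**Whitening.** The matrix with rows $a_k(1),\dots,a_k(d)$ equals $(\Sigma_k^{(d)})^{1/2}U_k^{\mathsf T}$, where $U_k$ has $d$ orthonormal columns in $\ell^2$.

**Contraction.** Contracting some modes of $Z$ with fixed unit vectors gives an array of independent standardized entries. By the Marcinkiewicz–Zygmund inequality, it satisfies (C2) with $K$ multiplied by an absolute constant. Contraction does not increase $\|M\|$. We may therefore take $m=3$ when analyzing Algorithm 1.

**Truncation.** Let $z$ satisfy (C2). For $L\ge C$, let $z^\circ_i$ be $z_i1\{|z_i|\le L\}$ after centering and rescaling to variance one. Then $|z_i^\circ|\le4L$ and $E(z_i-z_i^\circ)^2\le CL^{-\delta}$. For an orthogonal projection $P$ of rank $N$, independence gives $\operatorname{var}\|Pz^\circ\|^2\le CL^2N$. Hence
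$$E\|P(z-z^\circ)\|^2\le CNL^{-\delta},\qquad E\big(\|Pz^\circ\|-\sqrt N\big)^2\le CL^2.\tag{A.1}$$
We also use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For symmetric $D$ of finite rank,
$$P\big(|z^{\circ\mathsf T}Dz^\circ-\operatorname{tr}D|>s\big)\le2\exp\left[-c\min\left\{\frac{s^2}{L^4\|D\|^2},\frac{s}{L^2\|D\|_{\rm op}}\right\}\right].\tag{A.2}$$

### A.2 Proof of Theorem 3.4

Call a $d\times d\times d$ array $T$ *$\varepsilon$-regular* if, for all orthogonal projections $P_1,P_2,P_3$,
$$\Big|d^{-3}\|[\![T;P_1,P_2,P_3]\!]\|^2-\prod_k\frac{\operatorname{tr}P_k}d\Big|\le\varepsilon.$$

**Lemma A.1.** *Outside an event of probability $Cd^{-c}$, the array $T=[\![Z+M;U_1^{\mathsf T},U_2^{\mathsf T},U_3^{\mathsf T}]\!]$ is $Cd^{-c}$-regular whenever $\|M\|\le\sqrt d$.*

*Proof.* Truncate at $L=d^{1/8}$, and define $T^\circ$ using $Z^\circ$ in place of $Z+M$. On symmetric matrices of operator norm at most one, consider the trilinear form
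$$\phi(D_1,D_2,D_3)=d^{-3}\Big\{\langle T^\circ,[\![T^\circ;D_1,D_2,D_3]\!]\rangle-\prod_k\operatorname{tr}D_k\Big\}.$$
The quadratic form in braces has a matrix of operator norm at most one and squared Frobenius norm at most $d^3$. By (A.2), for any fixed $b\ge1$,
$$P(|\phi|>bd^{-1/4})\le2e^{-cbd^2}.$$

Each unit ball has a $1/6$-net of size at most $13^{d^2}$. By trilinearity, $\sup|\phi|$ is at most twice its maximum over the three nets. Taking $b$ large shows that $T^\circ$ is $Cd^{-1/4}$-regular with probability at least $1-2e^{-d^2}$.

Finally, (A.1) and Markov's inequality give $\|T-T^\circ\|\le Cd^{3/2-c}+\|M\|$ outside an event of probability $Cd^{-c}$. Projections do not increase this difference, and the claim follows. ∎

The next lemma is deterministic. It says that a rescaling which balances a regular array is nearly a multiple of an orthogonal map in each mode.

**Lemma A.2.** *Let $\alpha$ be smaller than an absolute constant, and put $\varepsilon=\alpha^{16}$. Suppose $T$ is $\varepsilon$-regular, the $G_k$ are invertible, and $T'=[\![T;G_1,G_2,G_3]\!]$ satisfies (2). Then there are $\gamma_k>0$ such that all but at most $\alpha d$ singular values of $G_k$ lie in $[e^{-\alpha}\gamma_k,e^\alpha\gamma_k]$.*

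*Proof.* Both hypotheses are invariant under orthogonal changes of basis. By singular value decomposition, we may assume $G_k=\operatorname{diag}(e^{g_k(i)/2})$. Define measures on $\{1,\dots,d\}^3$ by
$$p=T^2/d^3,\qquad p'=T'^2/d^3=e^fp,\qquad f=g_1(i_1)+g_2(i_2)+g_3(i_3),$$
with entrywise squares. Let $\mu$ denote uniform probability.

Regularity gives $|p-\mu|\le\varepsilon$ on every product set. In particular, each marginal of $p$ is within $2\varepsilon$ of uniform in $\ell^1$. By (2), each marginal of $p'$ is within $\varepsilon$ of uniform in $\ell^1$. Both measures have mass at most 2. Set $\beta=\alpha^4$ and $\Lambda=\log(4/\beta^4)$, so that $\varepsilon=\beta^4$.

*Step 1: most values of $g_k$ lie in a bounded range.* Let $\bar g_k$ be the $\lceil\beta d\rceil$th largest value of $g_k$. The set $\prod_k\{g_k\ge\bar g_k\}$ has $p$-mass at least $\beta^3/2$ and $p'$-mass at most 2. Thus
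$$\sum_k\bar g_k\le\log(4/\beta^3).$$
On $\{g_1<\bar g_1-\Lambda,\ g_2\le\bar g_2,\ g_3\le\bar g_3\}$, we therefore have $e^f\le\beta$. Since $\mu(g_k>\bar g_k)\le\beta$,
$$\mu(g_1<\bar g_1-\Lambda)\le p'(g_1<\bar g_1-\Lambda)+\varepsilon\le2\beta+2(\beta+\varepsilon)+\varepsilon\le7\beta.$$
The same holds in each mode. So $I_k=\{\bar g_k-\Lambda\le g_k\le\bar g_k\}$ has $\mu(I_k^c)\le8\beta$. The complement of $I=I_1\times I_2\times I_3$ has mass at most $27\beta$ under both $p$ and $p'$.

Since $p'(I)\ge1/2$ and $p(I)\le2$, we also have $\sum_k\bar g_k\ge-\log4$. Add constants summing to zero to the $g_k$, so that the $\bar g_k$ are equal. Then $|g_k|\le2\Lambda$ on $I_k$.

*Step 2: an entropy bound.* Let $\tilde f=\sum_kg_k1_{I_k}$. Each summand depends on one index, so the marginal bounds give $|\sum(p'-p)\tilde f|\le18\Lambda\varepsilon$. The terms outside $I$ contribute at most $324\Lambda\beta$ in absolute value. Since $\tilde f=f$ on $I$,
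$$\sum_Ip\,(e^f-1)f\le342\,\Lambda\beta.\tag{A.3}$$
Every term on the left is nonnegative.

*Step 3: concentration.* Let $s_-$ and $s_+$ be the $\lceil\alpha d/4\rceil$th smallest and largest values of $g_1$ on $I_1$. Let $s_2,s_3$ be medians of $g_2,g_3$ on $I_2,I_3$. The product sets
$$I\cap\{g_1\le s_-,\,g_2\le s_2,\,g_3\le s_3\},\qquad I\cap\{g_1\ge s_+,\,g_2\ge s_2,\,g_3\ge s_3\}$$
each have $p$-mass at least $\alpha/64-\varepsilon\ge\alpha/128$.

If $s_+-s_->2\alpha$, then $|f|\ge\alpha$ throughout one of them. The left side of (A.3) is then at least $\alpha^3/256$. This is impossible for small $\alpha$, because $\Lambda\beta=O(\alpha^4\log(1/\alpha))$.

Hence $g_1$ lies in an interval of length $2\alpha$, outside a fraction at most $8\beta+\alpha/2\le\alpha$ of the indices. The other modes are identical. ∎

We now prove the theorem. We have
$$X^{(d)}=[\![T;(\Sigma_1^{(d)})^{1/2},(\Sigma_2^{(d)})^{1/2},(\Sigma_3^{(d)})^{1/2}]\!].$$
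Choose the constants in $d^{-c}\le\alpha\le1/C$ so that Lemma A.1 makes $T$ $(\alpha^{16}/2)$-regular. Apply regularity with the identity in two modes and, in mode $k$, the positive and negative spectral projections of $d^{-2}T_{(k)}T_{(k)}^{\mathsf T}-I$. This shows that the true blocks $\Sigma_k^{(d)}$ solve (2).

Given any solution, put $G_k=\widehat\Sigma_k^{-1/2}(\Sigma_k^{(d)})^{1/2}$. By Lemma A.2, $G_k/\gamma_k$ differs by a matrix of rank at most $\alpha d$ from a matrix $G_k^0$ with all singular values in $[e^{-\alpha},e^\alpha]$. Also,
$$\widehat\Sigma_2^{-1/2}X_x\widehat\Sigma_3^{-1/2}=(x^{\mathsf T}\Sigma_1x)^{1/2}\,G_2WG_3^{\mathsf T},\qquad W=U_2^{\mathsf T}(Z_x+M_x)U_3.$$
Here $Z_x,M_x$ are the contractions with the unit vector in the direction of $\sum_ix_ia_1(i)$. The difference $G_2WG_3^{\mathsf T}-\gamma_2\gamma_3G_2^0WG_3^{0\mathsf T}$ has rank at most $q$. Therefore
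$$e^{-2\alpha}\,r_{2q}(W)\le\frac{\omega(x)}{\gamma_2\gamma_3(x^{\mathsf T}\Sigma_1x)^{1/2}}\le e^{2\alpha}\|W\|.\tag{A.4}$$

Truncate $Z_x$ at $L=\alpha^{-1/4}$, and put $W^\circ=U_2^{\mathsf T}Z_x^\circ U_3$. Hoeffding's inequality and nets of two unit spheres give $\|W^\circ\|_{\rm op}\le CL\sqrt d$, except with probability $2e^{-d}$. By (A.1), outside a further event of probability $C\alpha^c$,
$$\big|\|W^\circ\|-d\big|+\|W-W^\circ\|\le C\alpha^cd+\|M\|.$$
Moreover,
$$r_{2q}(W)\ge\|W^\circ\|-\sqrt{2q}\,\|W^\circ\|_{\rm op}-\|W-W^\circ\|,$$
and the middle term is at most $C\alpha^{1/4}d$. Both outer terms of (A.4) thus equal $d\{1+O(\alpha^c)\}$. Apply this to $x$ and $e_1$, and divide. The factor $\gamma_2\gamma_3$ cancels. ∎

### A.3 Null Vectors Are Spread Out

Let $m=2$. Let $U$ and $V$ have $d$ and $d+1$ fixed orthonormal columns in $\ell^2$, and put
$$S=d^{-1/2}U^{\mathsf T}ZV,\qquad t=d^{-\delta/5},\qquad \mathcal N_d=\{Vy:\|y\|=1,\ \|Sy\|^2\le t\}.$$

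**Lemma A.3.** *Uniformly in $U$ and $V$:*

*(i) for each fixed unit vector $f$, $E\sup_{b\in\mathcal N_d}\langle f,b\rangle^2\le Cd^{-c}$;*

*(ii) $\sup_{b\in\mathcal N_d}\|b\|_\infty\le Cd^{-c}$ with probability at least $1-Cd^{-c}$.*

Sharper results are known for the null vector of a matrix with iid sub-Gaussian entries (Nguyen and Vu 2018). Here the entries of $S$ are dependent and may be heavy-tailed.

*Proof.* We may assume $d$ is large. Let $u_i,f_j$ be the rows of $U,V$, viewed as column vectors. Put $R=(S^{\mathsf T}S+tI)^{-1}$ and $h=d^{-1}\operatorname{tr}R$.

*Step 1: concentration and the Gaussian mean.* We have
$$|\partial h/\partial Z_{ij}|=2d^{-3/2}|u_i^{\mathsf T}SR^2f_j|\le2(td)^{-3/2}\|u_i\|\|f_j\|.$$
The Efron–Stein inequality gives $\operatorname{var}h\le C/(t^3d)\le Cd^{-2/5}$.

If $Z$ is Gaussian, the entries of $S$ are iid $N(0,1/d)$. Integration by parts in $E\operatorname{tr}(S^{\mathsf T}SR)$ gives
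$$d+1-tE\operatorname{tr}R=d^{-1}E\{t(\operatorname{tr}R)^2+t\operatorname{tr}R^2-2\operatorname{tr}R\}.$$
Thus $tEh^2+tEh=1+O(1/(td))$, and $Eh\sim t^{-1/2}$. Rotation invariance gives, for every unit $y$,
$$E\,y^{\mathsf T}Ry=\{1+o(1)\}\,t^{-1/2}.\tag{A.5}$$

*Step 2: (A.5) holds under (C2).* Write
$$H=\begin{pmatrix}0&S\\S^{\mathsf T}&0\end{pmatrix}=\sum_{ij}Z_{ij}\Delta_{ij},\qquad G=(H-\mathrm i\sqrt t\,I)^{-1},\qquad w=\begin{pmatrix}0\\y\end{pmatrix}.$$
Then $w^{\mathsf T}Gw=\mathrm i\sqrt t\,y^{\mathsf T}Ry$, $\|\Delta_{ij}\|_{\rm op}\le d^{-1/2}$, and $\sum_{ij}\Delta_{ij}^2\preceq2I$.

We use the interpolation of Knowles and Yin (2017). Each entry independently has its original law with probability $s$, and is standard normal otherwise. The derivative in $s$ of $Ew^{\mathsf T}Gw$ is the sum, over entries, of the expected change caused by switching that entry between its two laws.

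Fix an entry, write $\Delta=\Delta_{ij}$, and let $G_z$ be the resolvent when that entry equals $z$. Then
$$G_z=G_0-zG_0\Delta G_0+z^2G_0\Delta G_z\Delta G_0,\qquad \|G_z-G_0\|_{\rm op}\le2t^{-1}(|z|d^{-1/2})^\delta.$$
The two laws have the same first two moments. The expected change is therefore at most $Ct^{-1}d^{-\delta/2}E\|\Delta G_0w\|^2$ in absolute value.

With probability at least $3/4$, independently of $G_0$, the interpolated entry $z$ satisfies $|z|\le2$. On that event, the identity $G_0=G+zG_0\Delta G$ gives $\|\Delta G_0w\|\le3\|\Delta Gw\|$. Hence
$$\sum_{ij}E\|\Delta_{ij}G_0w\|^2\le12\,E\sum_{ij}\|\Delta_{ij}Gw\|^2\le24/t,$$
where $G_0$ refers in each term to the entry $(i,j)$.

Integrating over $s$, the value of $Ey^{\mathsf T}Ry$ changes by at most $Cd^{-\delta/2}t^{-5/2}=C$. This bound does not depend on how many entries are interpolated, so it passes from finitely many entries to all of them. Thus (A.5) holds in general. Averaging over a basis and using Step 1,
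$$P(h<t^{-1/2}/2)\le Cd^{-2/5}.\tag{A.6}$$

*Step 3: proof of (i).* If $b=Vy\in\mathcal N_d$, then $y^{\mathsf T}R^{-1}y\le2t$. By Cauchy–Schwarz,
$$\langle f,b\rangle^2\le2t\,(V^{\mathsf T}f)^{\mathsf T}R(V^{\mathsf T}f).$$
By (A.5), the right side has expectation at most $C\sqrt t$.

*Step 4: a small-ball bound.* If $z$ satisfies (C2), and $D$ is fixed and of finite rank with $\|D\|_{\rm op}\le1$, then
$$P(\|Dz\|^2\le c\|D\|^2)\le Ce^{-c\|D\|^2}.\tag{A.7}$$
To see this, note that (C2) gives $|Ee^{\mathrm isz_i}|\le e^{-s^2/4}$ for $|s|\le s_0(\delta,K)$. Put $\psi(s)=\min\{|s|,(s_0-|s|)_+\}$. For standard Gaussian $g$, let $F=\|\psi(D^{\mathsf T}g)\|$, with $\psi$ applied entrywise. Then
$$Ee^{-\|Dz\|^2/2}=Ee^{\mathrm i\langle g,Dz\rangle}\le Ee^{-F^2/4}.$$
Each coordinate of $D^{\mathsf T}g$ is normal with variance at most one, so $EF^2\ge c\|D\|^2$. Also, $F$ is 1-Lipschitz in $g$. Gaussian concentration bounds the last expectation by $Ce^{-c\|D\|^2}$. Markov's inequality proves (A.7).

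*Step 5: proof of (ii).* Let $z_j$ be column $j$ of $Z$, and put
$$S_j=S-d^{-1/2}U^{\mathsf T}z_jf_j^{\mathsf T},\qquad Q_j=(S_jS_j^{\mathsf T}+tI)^{-1},\qquad D_j=\sqrt t\,Q_j^{1/2}U^{\mathsf T}.$$
Then $D_j$ is independent of $z_j$, and $\|D_j\|_{\rm op}\le1$.

For $b=Vy\in\mathcal N_d$, its $j$th coordinate is $b(j)=f_j^{\mathsf T}y$, and
$$b(j)\,d^{-1/2}U^{\mathsf T}z_j=Sy-S_jy.$$
Multiply by $Q_j^{1/2}$. Each term on the right then has norm at most one, so
$$|b(j)|\,\|D_jz_j\|\le2\sqrt{td}.\tag{A.8}$$

The matrices $SS^{\mathsf T}$ and $S_jS_j^{\mathsf T}$ differ by rank at most two, and $\operatorname{tr}(SS^{\mathsf T}+tI)^{-1}=\operatorname{tr}R-1/t$. Thus $\|D_j\|^2\ge tdh-3$. Outside the event in (A.6), this is at least $d\sqrt t/4$ for every $j$.

Apply (A.7) conditionally on $D_j$. The probability that $\|D_j\|^2\ge d\sqrt t/4$ but $\|D_jz_j\|^2<cd\sqrt t$ is at most $Ce^{-cd\sqrt t}$. Outside these events, (A.8) gives $|b(j)|\le Ct^{1/4}$.

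Coordinates with $\|f_j\|\le t^{1/4}$ satisfy this bound automatically. There are at most $(d+1)/\sqrt t$ others, and a union bound completes the proof. ∎

### A.4 Proof of Theorem 3.1

**(a)** For large $j$, we have $d^{-c}\le\alpha\le1/C$ and, almost surely, $\|M\|\le\sqrt d$. The exceptional probabilities in Theorem 3.4 are summable. Apply the Borel–Cantelli lemma.

**(b)** Write $(Z_1,M_1)$ and $(Z_2,M_2)$ for the arrays generating the two images. Let $b_j$ be the unit vector in the direction of $\sum_sv_j(s)a_2(s)$. In Lemma A.3, let $U$ span the first $d_j$ vectors $a_1(i)$, and let $V$ span the first $d_j+1$ vectors $a_2(i)$.

The null vector equation gives $U^{\mathsf T}(Z_1+M_1)b_j=0$. Hence $b_j\in\mathcal N_{d_j}$ once $\|M_1\|^2\le td_j$, which holds for all large $j$.

All earlier $b_i$ lie in the fixed space spanned by $a_2(1),\dots,a_2(d_{j-1}+1)$. Sum Lemma A.3(i) over an orthonormal basis of that space. The largest squared projection onto it of an element of $\mathcal N_{d_j}$ has expectation at most $Cd_{j-1}d_j^{-c}$. Since $\sum_j4^jd_{j-1}d_j^{-c}<\infty$, Markov's inequality and Lemma A.3(ii) show that, almost surely for all large $j$,
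$$\|b_j\|_\infty\le2^{-j},\qquad \max_{i<j}|\langle b_i,b_j\rangle|\le2^{-j}.\tag{A.9}$$

Condition on the first image. Fix $k$ so that $x$ is supported in $\{1,\dots,k\}$, and put
$$y_j=\big(\langle Z_2,a_1(s)\otimes b_j\rangle\big)_{s\le k}.$$
For any fixed $w\in\ell^2$ and $z$ satisfying (C2), comparison of characteristic functions factor by factor gives
$$\big|Ee^{\mathrm i\langle w,z\rangle}-e^{-\|w\|^2/2}\big|\le C\|w\|^2\|w\|_\infty^\delta.\tag{A.10}$$

For $\zeta\in\mathbb R^k$, let $a=\sum_s\zeta_sa_1(s)$ and $\xi_j=e^{\mathrm i\zeta^{\mathsf T}y_j}-e^{-\|a\|^2/2}$. Apply (A.10) to $a\otimes b_j$ and $a\otimes(b_i-b_j)$. By (A.9),
$$|E\xi_i\bar\xi_j|\le C_a2^{-\delta i}\qquad\text{for all large }i<j.$$
Hence $E|J^{-1}\sum_{j\le J}\xi_j|^2=O(1/J)$. These averages tend to zero almost surely along square $J$, and then along all $J$ because the $\xi_j$ are bounded.

By Fubini's theorem, this convergence holds almost surely for Lebesgue-almost every $\zeta$, which suffices for Lévy's continuity theorem. The empirical distribution of $y_1,\dots,y_J$ therefore converges weakly to $N(0,\Sigma_1^{(k)})$.

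By (A.9), $b_j\to0$ weakly in $\ell^2$, so $\langle M_2,a_1(s)\otimes b_j\rangle\to0$. The first $k$ entries of $X_2v_j$ are thus a positive multiple of $y_j+o(1)$. It follows that the empirical distribution of the squared ratios in Algorithm 2 converges to the law of $(x^{\mathsf T}g/g_1)^2$, where $g\sim N(0,\Sigma_1^{(k)})$.

After standardization, $x^{\mathsf T}g$ and $g_1$ are exchangeable. This law therefore has median $x^{\mathsf T}\Psi_1x$. The median is unique, because $x^{\mathsf T}g/g_1$ is either constant or Cauchy. The sample medians converge to it.

**(c)** Parts (a) and (b), polarization, and permutation of modes recover all entries of all $\Psi_k$ on one event of probability one. It remains to recover $\tau$.

Put $f_d=\{X(i,1,\dots,1)\}_{i\le d}$. Then $(\Psi_1^{(d)})^{-1/2}f_d=\tau U_1^{\mathsf T}(z+z')$, where $z$ satisfies (C2) and $\|z'\|\le\|M\|$. By (A.1) with $L=d^{1/8}$ and the Borel–Cantelli lemma,
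$$d^{-1}f_d^{\mathsf T}(\Psi_1^{(d)})^{-1}f_d\to\tau^2$$
almost surely along $d=2^j$. These limits define the Borel maps $\Phi_m$, which we set to zero where a limit does not exist or an inverse is undefined. ∎

### A.5 Proof of Theorem 3.2

**(a)** Take independent Gaussian coordinates and double the variance of the first. The covariance changes, but the two laws are equivalent for every sample size.

**(b)** We construct a nearly invariant prior, in the spirit of the Hunt–Stein theorem (Kiefer 1957). Fix $\eta>0$ and an integer $N$. For $r=1,\dots,N$, put
$$D_r=\operatorname{diag}\{1,(2\lambda)^r,1,1,\dots\}.$$
Since the entries of $Z$ are independent and atomless, induction shows that all its leading minors are nonzero almost surely. Thus $Z=LR^{\mathsf T}$, where $L$ is unit lower triangular and $R$ is lower triangular with nonzero diagonal.

Let $\mathcal G_i$ be the group of invertible lower triangular $i\times i$ matrices. Choose a compact set $\mathcal K_i\subset\mathcal G_i$ containing every $(D_r^{\pm1})^{(i)}$. Choose it large enough to contain both $L^{(i)}$ and $R^{(i)}$ with probability at least $1-\eta2^{-i}$.

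The group $\mathcal G_i$ is solvable, and so satisfies Reiter's condition (Greenleaf 1969). That is, it carries a compactly supported probability law which right multiplication by any element of $\mathcal K_i$ changes by at most $\eta2^{-i}$ in total variation.

Take the last row of a matrix drawn from this law. Multiply it by a positive constant that makes its norm at most $2^{-i}$. Both operations commute with right multiplication, so the approximate invariance is preserved.

Draw these rows independently for $i=1,2,\dots$, and pad them with zeros. They form a lower triangular matrix $A_1$ with nonzero diagonal and $\|A_1\|<\infty$. Let $A_2$ be an independent copy, with both independent of $Z$. Their rows satisfy (C1) and give trace-class covariances. For any fixed lower triangular $D$ with $D^{(i)}\in\mathcal K_i$ for all $i$, summing over rows gives
$$\mathrm{TV}\{\operatorname{law}(A_kD),\operatorname{law}(A_k)\}\le\eta.\tag{A.11}$$

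Under this prior,
$$X=(A_1L)(A_2R)^{\mathsf T},\qquad \theta=\theta(A_1)=A_1(2,2)^2/A_1(1,1)^2=\theta(A_1L).$$
Conditioning on $Z$ and using (A.11), the law of $(X,\theta)$ is within $3\eta$ of the law of $(A_1A_2^{\mathsf T},\theta(A_1))$.

Now replace $(A_1,A_2)$ by $(A_1D_r,A_2D_r^{-1})$. This changes their joint law by at most $2\eta$. It preserves $A_1A_2^{\mathsf T}$ and multiplies $\theta(A_1)$ by $(2\lambda)^{2r}$. So, for each $r$, the success probability averaged over the prior is at most
$$5\eta+P\left\{\lambda^{-1}\le\frac{\widehat\theta(A_1A_2^{\mathsf T})}{(2\lambda)^{2r}\theta(A_1)}\le\lambda\right\}.$$
These $N$ events are disjoint, so the average success probability is at most $5\eta+1/N$. Some fixed pair $(A_1,A_2)$ has success probability no larger than this. Choose $5\eta+1/N\le\varepsilon$.

**(c)** We use the Feldman–Hájek theorem (Bogachev 1998). Two centered Gaussian laws are equivalent or singular. If they are equivalent, $\sum(\nu-1)^2$ is bounded over finite-dimensional marginals, where $\nu$ runs over the eigenvalues of one covariance relative to the other.

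For separable covariances on a rectangle, these eigenvalues are products $\kappa_i\kappa'_j$ of the relative eigenvalues in the two modes. If two of the first kind differ, say $\kappa_1\ne\kappa_2$, then
$$\inf_s\{(\kappa_1s-1)^2+(\kappa_2s-1)^2\}>0.$$
The sum then diverges as the second side of the rectangle grows. Equivalence therefore forces proportional first factors, and likewise proportional second factors. Boundedness of the sum forces the overall proportionality constant to equal one. ∎

### A.6 Proofs of Theorem 3.3 and Proposition 3.1

*Theorem 3.3.* By Theorem 3.1, Step 1 recovers the eigenspaces almost surely. The mode-$k$ fibers of $\mathcal C$ lie in the closure of the range of $\Sigma_k$. By separation, $\mathcal E_k$ is the sum of exactly those eigenspaces $F$ for which $\mathcal C\times_kP_F\ne0$.

Call a group good if $\|\widehat{\mathcal C}_g-\mathcal C\|\le\ell^{-1/4}$. Since $2\ell^{-1/4}<\gamma$, a good group votes correctly on every eigenspace in every mode simultaneously.

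The groups are independent, and each is bad with probability at most $v\ell^{-1/2}<1/30$. With $G=\lfloor n/\ell\rfloor$, the probability that at least half are bad is at most
$$2^G30^{-G/2}\le e^{-G}.$$
For the last assertion, let $\ell\to\infty$ slowly enough that $\lfloor n/\ell\rfloor\ge b_n$ for large $n$. ∎

*Proposition 3.1(a).* Choose unit eigenvectors $\phi\in\mathcal E_k$ and $\phi_0\perp\mathcal E_k$ with positive eigenvalues. If the envelope is not separated, choose them in the same eigenspace. Rotate mode $k$ of both $B$ and $\Sigma$ through an angle $s\in[0,\pi/2)$ in their plane. The resulting envelopes $\mathcal E_k(s)$ are distinct.

In the shared eigenvalue case, the law of $X$ is unchanged. When $m=1$, only the nonsingular Gaussian law of two scores changes. In both cases, the laws of $(X,Y)$ are equivalent for all $s$.

For each $n$, the events $\{\widehat{\mathcal E}_k=\mathcal E_k(s)\}$ are disjoint. Only countably many have positive probability at $s=0$. Equivalence and a countable union over $n$ prove the claim.

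*Proposition 3.1(b).* Add to one response slice of $B$ the tensor $\eta\,\phi_1\otimes\cdots\otimes\phi_m$. Here the $\phi_k$ are eigenvectors with positive eigenvalues, and $\phi_1\perp\mathcal E_1$. The new model is in the stated class and has a different envelope. Its Kullback–Leibler divergence from the original model is $\kappa\eta^2$ per observation, for a finite constant $\kappa$.

Let $\mathcal A_n$ be the event that the estimator returns the new envelope. The data processing inequality gives
$$n\kappa\eta^2\ge P_\eta(\mathcal A_n)\log\{1/P_0(\mathcal A_n)\}-\log2.$$
Since $P_\eta(\mathcal A_n)\to1$, we obtain $\liminf n^{-1}\log P_0(\text{failure})\ge-\kappa\eta^2$. Let $\eta\to0$. ∎

### A.7 Proof of Proposition 3.2

Fix $x$, and let $\phi_j$ be the $j$th statistic in Theorem 3.1(a) or (b). It is a semialgebraic function of a finite block of entries, and so is continuous outside a Lebesgue null set.

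By (C1), that block is a surjective linear image of finitely many entries of the generating arrays, plus an independent remainder. It therefore has a density. Almost surely, every $\phi_j$ is continuous at the true data.

At stage $N$, consider the box of half-width $\eta_N$ around the observations. Let $j(N)$ be the largest $j\le N$ for which $\phi_j$ uses only observed entries and has oscillation at most $1/j$ on this box. Evaluate $\phi_{j(N)}$ at the observations, returning zero if there is no such $j$.

The box eventually contains the true data, and its width tends to zero. By continuity, every fixed $j$ eventually qualifies, so $j(N)\to\infty$. The estimate is within $1/j(N)$ of the value of $\phi_{j(N)}$ at the true data. By Theorem 3.1, it converges to $x^{\mathsf T}\Psi_1x$. Polarization and permutation of modes finish the proof. ∎
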